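# ONE BIT AT A TIME: WHY DO POLICY-GRADIENT LEARNERS THAT START COMPETITIVE STAY COMPETITIVE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pricing agents trained on their own profits can learn to keep prices high. A recent paper shows that, in a repeated duopoly, independent policy-gradient learners avoid this outcome if their initial high-price probabilities lie below a threshold that depends on their memory. We give a simpler proof of this theorem. For context length $K$, the original argument couples two infinite trajectories and solves a system of convolution inequalities. We flip one remembered action in the Bellman equation and obtain a single scalar inequality, which telescopes over the $K$ lags. With one-step memory the exact action-value gap is a geometric series, and one descent lemma serves every $K\ge1$. The conclusions are also stronger: the basins are larger for $K=0$ and $K\ge2$, and for $K\ge1$ the high-price probability vanishes at every history, whatever context training starts from.

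## 1 INTRODUCTION

Learning algorithms that set prices can settle above the competitive level without communicating (Calvano et al., 2020; Fish et al., 2024). It is therefore useful to know which initial policies are certain to remain competitive under further training.

Anonymous (2027), hereafter *the source paper*, answers this question for a two-price duopoly. We mark its numbered results and equations with the prefix S. Its main theorem is that learning has an explicit, invariant, non-collusive basin. The theorem is stated in parts: Propositions S2 and S3 treat one-step memory, Proposition S4 treats no memory, and Proposition S5, which has the longest proof, treats attention over $K\ge2$ periods. We prove all four and both of their corollaries. The remaining Proposition S1 is a standard generalization bound for pretraining. No basin result uses it, and we do not revisit it.

Our main simplification concerns *long contexts*. Let $v_j$ be the largest effect on an agent's value of changing one action taken $j$ periods ago. That action influences one current decision and then becomes one period older. Hence

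$$v_j\le\bar\rho\,(\Gamma+\delta v_1)+\delta v_{j+1},\qquad v_{K+1}=0,$$

where $\bar\rho$ bounds the response of a policy to its context, $\Gamma$ bounds the stage-payoff effect of one action, and $\delta$ is the discount factor. A weighted sum over $j$ bounds $v_1$, which is all that is needed.

Our second simplification concerns *one-step memory*. A classical linear recursion gives the exact gap without any study of the value function, and this case needs no separate analysis of the learning dynamics.

## 2 RELATED WORK

The argument draws on three lines of work. In the theory of direct reciprocity, the stage game is the donation game and the policies are reactive strategies. The linear recursion for one-step reactive strategies and the resulting cost-to-benefit threshold are classical (Nowak & Sigmund, 1990; Sigmund, 2010), and our Proposition 1 is an application of them. Wolfe & Plotkin (2026) give conditions under which populations of one-step gradient learners converge to defection, and Glynatsi et al. (2024) study equilibria with longer memory. In stochastic games, Zhang et al. (2021) and Giannou et al. (2022) prove local convergence of policy gradient to strict equilibria, though not the explicit basins considered here. Finally, measuring a function by its one-coordinate oscillations is the method of Dobrushin (1970). Hinderer (2005) derives Lipschitz bounds for value functions, and Qu et al. (2020) control $Q$-functions under a Dobrushin-type condition. We apply this idea to the lags of a context window, without invoking any of these theorems.

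Two ingredients come from the source paper and are proved again below: the sign computation for the endpoint logits, with its first-exit argument, and the union bounds for evaluation. Table 1 shows what changes.

**Table 1: Comparison of the proofs.**

| Step | Source paper | This paper |
|---|---|---|
| Gap, $K\ge2$ | Trajectory coupling, two convolution inequalities, a $2\times2$ system for their discounted sums, conversion to payoffs (Lemmas S4, S5) | One telescoping inequality |
| Gap, $K=1$ | Additivity of the value function by a fixed-point argument, then continuation equations (Lemmas S1, S2) | One geometric series |
| Dynamics, $K\ge1$ | Proved separately for $K=1$ and $K\ge2$ | Proved once |
| Gradient, $K=0$ | Coupling and occupancy bounds | Bellman differences (similar length, larger basin) |
| Evaluation | Union bounds | The same |

## 3 MODEL

**Repeated pricing.** We use the model of the source paper, writing $X_{i,t}=1$ if agent $i\in\{1,2\}$ charges the high price $H$ in period $t$ and $X_{i,t}=0$ for the low price $L$. Stage payoffs and objectives are

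$$u_{i,t}=u_0+\Delta+\Gamma X_{-i,t}-\Delta X_{i,t},\qquad J_i=\mathbb E\sum_{t\ge0}\delta^tu_{i,t},\tag{1}$$

with $\Gamma>\Delta>0$ and $0<\delta<1$. Put $B=\Gamma+\Delta$ and $S_K=\sum_{j=1}^K\delta^j$. In state $h$ the agents act independently, and agent $i$ plays $H$ with probability $\pi_i(h)$.

**Memory.** For $K\ge1$ the state is the context $h=(g_1,\dots,g_K)$, where $g_j\in\{0,1\}^2$ is the joint action at lag $j$. Training episodes start from any fixed distribution of contexts. With $\sigma$ the logistic function and $c\in[0,1]$ fixed,

$$\pi_i(h)=\sigma\big(z_i(\mu_i(h))\big),\qquad z_i(y)=\theta_i+\lambda_i(y-c).\tag{2}$$

Here $\mu_i(h)\in[0,1]$ is the average of the *rival's* $K$ bits under the weights $\operatorname{softmax}(w_i)$, and the trainable parameters are $\psi_i=(\theta_i,\lambda_i,w_i)$. By monotonicity, every $\pi_i(h)$ lies between the endpoint probabilities $p_i^L=\sigma(z_i(0))$ and $p_i^H=\sigma(z_i(1))$. For $K=1$ these are the source paper's $p_i^-$ and $p_i^+$. Define

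$$\rho_i=p_i^H-p_i^L,\qquad \bar\rho=\max_i|\rho_i|,\qquad \bar p=\max_i\max\{p_i^H,p_i^L\},$$

so that $\bar\rho\le\bar p<1$.

For $K=0$, agent $i$ plays $H$ with probability $p_i=\sigma(\alpha_i)$ until $m\ge1$ consecutive joint-$H$ outcomes occur. Play then enters a persistent regime that does not depend on the parameters. The state is the streak length $j\in\{0,\dots,m\}$, where $m$ represents the regime, and all episodes start at $j=0$. Here $\psi_i=\alpha_i$ and $p_i^H=p_i^L=p_i$.

**Learning.** Parameters follow $\dot\psi_i=\nabla_{\psi_i}J_i$ in learning time $s$. Let $V_i$ be the value function, $A_i(h)=Q_i(h,H)-Q_i(h,L)$ the action-value gap, and $n(h)=\sum_{t\ge0}\delta^t\,\mathbb P(h_t=h)$ the discounted occupancy. Differentiating the Bellman equation in $\psi_i$ gives

$$\nabla V_i(h)=A_i(h)\nabla\pi_i(h)+\delta\,\mathbb E[\nabla V_i(h_1)\mid h_0=h].$$

Iterating yields the policy-gradient identity (Sutton et al., 2000):

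$$\dot\psi_i=\sum_h n(h)A_i(h)\nabla_{\psi_i}\pi_i(h).\tag{3}$$

This vector field is smooth and grows at most linearly, so the flow exists for all $s\ge0$.

**Outcome.** A frozen policy pair is evaluated over periods $1,\dots,T$ with weights $\omega_t=(1-\delta)\delta^{t-1}/(1-\delta^T)$. The collusion index is the weighted mean payoff of the two agents, rescaled so that mutual $L$ gives $0$ and mutual $H$ gives $1$. By (1) it equals

$$\kappa=\sum_{t=1}^T\omega_t\,\frac{X_{1,t}+X_{2,t}}2.\tag{4}$$

Thus $\kappa=\kappa_+$, and Markov's inequality gives $\mathbb P(\kappa\ge\tau)\le\mathbb E\kappa/\tau$ for every $\tau>0$. We therefore state bounds only for $\mathbb E\kappa$. They involve

$$q=1-(1-p_1^L)(1-p_2^L),\qquad D=\sum_tt\,\omega_t,\qquad C=\sum_t(t-m+1)_+\,\omega_t.$$

## 4 OBJECTIVE CHANNEL: RECIPROCITY AS A GEOMETRIC SERIES

In this section $K=1$.

**Proposition 1** (Exact gap). *At every context,*

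$$A_i(h)=\frac{\delta\Gamma\rho_{-i}-\Delta}{1-\delta^2\rho_i\rho_{-i}}.\tag{5}$$

*The denominator lies in $(0,2)$, so $A_i(h)>0$ if and only if $\rho_{-i}>\Delta/(\delta\Gamma)$.*

The numerator is the net return on one high price and the rival's reply. The denominator sums the later repetitions of that exchange. Since $\rho_{-i}<1$, the next statement is immediate.

**Corollary 1** (Patience). *If $\delta\le\Delta/\Gamma$, every gap is negative at all finite parameters.*

**Proposition 2** (Basin with one-step memory). *If $\max_ip_i^H(0)<\Delta/(\delta\Gamma)$, then:*

*(a) $A_i(h)<0$ for both agents, at all contexts and all learning times;*

*(b) each $p_i^H(s)$ and $p_i^L(s)$, and hence $\bar p(s)$, decreases monotonically to $0$;*

*(c) $\mathbb E_s\kappa\le Dq(s)\to0$ for evaluation from the all-$L$ context, and $\mathbb E_s\kappa\le\bar p(s)\to0$ from any context.*

These statements contain Propositions S2 and S3 and Corollary S1. The source paper proves only $p_i^L\to0$, and does so for training that starts from mutual $L$. The proofs are in Appendices A.1–A.3.

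## 5 ARCHITECTURE CHANNEL: BASINS FROM BELLMAN DIFFERENCES

**No learned memory.** Here a high price can pay only by extending the current streak.

**Proposition 3** (Discovery basin). *Let $K=0$ and suppose that*

$$\bar p(0)<p^\circ_{\rm disc}:=\left[\frac{\Delta(1-\delta)}{m\delta^mB}\right]^{1/(2m-1)}.\tag{6}$$

*Then $p_1(s)$ and $p_2(s)$ decrease monotonically to $0$, and $\mathbb E_s\kappa\le q(s)+C\bar p(s)^{2m}\to0$.*

This contains Proposition S4, which assumes $p_1(0)=p_2(0)$ and has an additional factor $(1-\delta)\delta^{m-1}<1$ inside the bracket.

**Learned context.** The next result is the central one.

**Proposition 4** (Basin with context-$K$ attention). *Let $K\ge1$. Whenever $x:=\bar\rho S_K<1$, both agents satisfy, at every context,*

$$A_i(h)\le-\Delta+\Gamma\frac{x}{1-x}=\frac{Bx-\Delta}{1-x}.\tag{7}$$

*If $\bar p(0)<p_K^\circ:=\Delta/(BS_K)$, then conclusions (a)–(c) of Proposition 2 hold.*

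Because $\bar\rho\le\bar p$ and $\Gamma<B$, inequality (7) implies the bound (S20), namely $A_i(h)\le-\Delta+B\bar pS_K/(1-\bar pS_K)$ when $\bar pS_K<1$. The threshold $p_K^\circ$ also exceeds that of the source paper (Table 2). Proposition 4 therefore contains Proposition S5.

**Corollary 2** (Longer context). *The threshold $p_K^\circ$ decreases in $K$ to $\Delta(1-\delta)/(B\delta)>0$.*

This holds because $S_K$ increases to $\delta/(1-\delta)$. Multiplying by $B/(B+\Delta)$ and capping at $1$ gives Corollary S2.

**Table 2: Sufficient thresholds.** Caps at $1$ are omitted, since all probabilities are below $1$.

| Memory | Initial quantity | Source paper | This paper |
|---|---|---|---|
| $K=0$ | $\bar p$ | $\left[\frac{\Delta(1-\delta)^2}{m\delta B}\right]^{1/(2m-1)}$ | $\left[\frac{\Delta(1-\delta)}{m\delta^mB}\right]^{1/(2m-1)}$ |
| $K=1$ | $\max_ip_i^H$ | $\frac{\Delta}{\delta\Gamma}$ | $\frac{\Delta}{\delta\Gamma}$ |
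| $K\ge2$ | $\bar p$ | $\frac{\Delta}{(B+\Delta)S_K}$ | $\frac{\Delta}{BS_K}$ |

At $(\Gamma,\Delta,\delta)=(1,1/2,0.95)$, the thresholds for $K=2,10,\infty$ rise from about $0.1350$, $0.0328$, $0.0132$ to $0.1799$, $0.0437$, $0.0175$. The proofs are in Appendices A.4 and A.5.

## 6 CONCLUSION

A remembered action influences one decision per period until it leaves the context. Written into the Bellman equation, this observation bounds the future benefit of a high price. When that benefit is smaller than the immediate loss $\Delta$, learning lowers the endpoint probabilities, which preserves the bound and drives play to the competitive outcome.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All assumptions appear in Section 3 or in the statements. The appendix uses no result of the source paper. The numerical values come from the formulas in Table 2.

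## A APPENDIX

### A.1 Supporting Result for Learned Memory

**Lemma 1** (Descent). *Let $K\ge1$ and $b^H,b^L,\varepsilon>0$. Let $R$ be the open set of parameters at which $p_i^H<b^H$ and $p_i^L<b^L$ for both agents. Suppose that $A_i(h)\le-\varepsilon$ on $R$ for all $i$ and $h$. Then every trajectory starting in $R$ satisfies (a)–(c) of Proposition 2.*

*Proof.* Fix $i$ and put $\beta(h)=n(h)A_i(h)\pi_i(h)(1-\pi_i(h))$, which is nonpositive on $R$. By (2) and (3), $\dot\theta_i=\sum_h\beta(h)$ and $\dot\lambda_i=\sum_h\beta(h)(\mu_i(h)-c)$. For $y\in\{0,1\}$, the logit $z_i(y)$ does not involve $w_i$, so

$$\dot z_i(y)=\sum_h\beta(h)\big[1+(y-c)(\mu_i(h)-c)\big].$$

Both $y-c$ and $\mu_i(h)-c$ lie in $[-c,1-c]$, so the bracket lies in $[3/4,2]$. Hence, on $R$,

$$2\dot\theta_i\le\dot z_i(y)\le\tfrac34\dot\theta_i<0.\tag{8}$$

At a first exit from $R$, all endpoint probabilities would thus be at most their initial values, which is impossible. So the trajectory stays in $R$, and (a) holds.

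Suppose that $\theta_i$ were bounded below. By (8), $z_i(0)$ and $z_i(1)$ would be bounded, so $\pi_i(h)(1-\pi_i(h))\ge\eta$ for some $\eta>0$ and all $h$ and $s$. Since $\sum_hn(h)\ge1$, this gives $\dot\theta_i\le-\varepsilon\eta$ for all $s$, a contradiction. Therefore $\theta_i\to-\infty$, and (8) gives (b).

For (c), equation (4) gives $\mathbb E\kappa\le\bar p$ directly. From the all-$L$ context, the first $H$ occurs in any given period with probability at most $q$. Some agent therefore plays $H$ in period $t$ with probability at most $tq$, and (4) gives $\mathbb E\kappa\le Dq$. □

### A.2 Proof of Proposition 1

*Proof.* Start from $h$ and force $X_{i,0}$ to be $1$ or $0$. In either case,

$$\mathbb EX_{k,t+1}=p_k^L+\rho_k\,\mathbb EX_{-k,t}\qquad(k=1,2;\ t\ge0).$$

The difference in $(\mathbb EX_{i,t},\mathbb EX_{-i,t})$ between the two cases is therefore $(1,0)$ at $t=0$ and $(0,\rho_{-i})$ at $t=1$, and it is multiplied by $\rho_i\rho_{-i}$ every two periods. By (1),

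$$A_i(h)=(-\Delta+\delta\Gamma\rho_{-i})\sum_{\ell\ge0}(\delta^2\rho_i\rho_{-i})^\ell.$$

This is (5), since $|\delta^2\rho_i\rho_{-i}|<1$. □

### A.3 Proof of Proposition 2

*Proof.* Choose $b$ with $\max_ip_i^H(0)<b<\Delta/(\delta\Gamma)$. Wherever $p_1^H,p_2^H<b$, we have $\rho_1,\rho_2<b$, so (5) gives $A_i(h)\le-(\Delta-\delta\Gamma b)/2<0$. Apply Lemma 1 with $b^H=b$ and $b^L=1$. □

### A.4 Proof of Proposition 3

*Proof.* Fix $i$, write $V=V_i$, and put $r=\delta p_1p_2$. For $0\le j<m$ the Bellman equation reads $V(j)=e+rV(j+1)$, where $e$ does not depend on $j$. Successive differences of $V$ thus share one sign, so $V$ is monotone and

$$|V(j)-V(0)|=r|V(j+1)-V(1)|\le r|V(j+1)-V(0)|.$$

Stage payoffs have range $B$, so $|V(m)-V(0)|\le B/(1-\delta)$. Iterating the display gives $r^j|V(j+1)-V(0)|\le r^{m-1}B/(1-\delta)$ for $j<m$.

For these $j$ we have $A_i(j)=-\Delta+\delta p_{-i}(V(j+1)-V(0))$. Also $n(j)=r^jn(0)$, because a positive streak length is reached only from the preceding one. Hence

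$$\sum_{j<m}n(j)A_i(j)\le n(0)\left[-\Delta+\frac{m\delta^mB}{1-\delta}\,\bar p^{\,2m-1}\right].$$

Choose $b$ with $\bar p(0)<b<p^\circ_{\rm disc}$. While $\bar p<b$, the bracket is at most some fixed $-\varepsilon<0$. As $n(0)\ge1$, identity (3) gives $\dot\alpha_i\le-\varepsilon p_i(1-p_i)$. Both probabilities therefore decrease, and $\bar p$ never reaches $b$. A positive limit of $p_i$ would keep $\dot\alpha_i$ below a negative constant and so force $p_i\to0$, a contradiction.

In evaluation, the regime is reached by period $t$ with probability at most $(t-m+1)_+\bar p^{2m}$, by a union bound over the position of the activating streak. Outside the regime, some agent plays $H$ with probability $q$. Now apply (4). □

### A.5 Proof of Proposition 4

*Proof.* Fix $i$ and write $V=V_i$. At $h=(g_1,\dots,g_K)$ the Bellman equation is

$$V(h)=\mathbb E\,F(g,h),\qquad F(g,h)=u_i(g)+\delta V(g,g_1,\dots,g_{K-1}),$$

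where the two bits of the current joint action $g$ are independent with means $\pi_1(h)$ and $\pi_2(h)$.

For $1\le j\le K$, let $v_j$ be the maximum of $|V(h)-V(h')|$ over contexts that differ in exactly one bit, located at lag $j$ and belonging to either agent. Set $v_{K+1}=0$. Replacing $h$ by such an $h'$ changes $\mathbb E\,F(g,h)$ in two ways.

- *The law of $g$ changes.* Only one agent reads the flipped bit, so the mean of only one bit of $g$ moves, and by at most $\bar\rho$. Flipping a bit of $g$ changes $F$ by at most $\Gamma+\delta v_1$, since $\Delta<\Gamma$.
- *The integrand changes.* For fixed $g$, the flipped bit moves to lag $j+1$, or leaves the context if $j=K$. So $F$ changes by at most $\delta v_{j+1}$.

By the triangle inequality,

$$v_j\le\bar\rho\,(\Gamma+\delta v_1)+\delta v_{j+1}.$$

Multiplying by $\delta^j$ and telescoping,

$$\delta v_1=\sum_{j=1}^K\delta^j(v_j-\delta v_{j+1})\le x(\Gamma+\delta v_1),\qquad\text{so}\qquad\delta v_1\le\frac{\Gamma x}{1-x}.$$

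Whatever the rival does now, playing $H$ instead of $L$ costs $\Delta$ and flips one lag-$1$ bit of the next context. Thus $A_i(h)\le-\Delta+\delta v_1$, which proves (7).

Finally, choose $b$ with $\bar p(0)<b<\Delta/(BS_K)$. Wherever $\bar p<b$, we have $x<bS_K<1$, and (7) gives $A_i(h)\le-(\Delta-BbS_K)<0$. Apply Lemma 1 with $b^H=b^L=b$. □

### A.6 Scope of the Results

Like the theorem they reprove, these results concern exact gradient flow in the stated policy classes, and the basin conditions are sufficient only. The proof of (7) applies more widely. It uses only that each agent reads just the rival's last $K$ actions and that its high-price probability varies by at most $\bar\rho$ across contexts. The logistic form in (2) is needed only for the learning dynamics.
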